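# Learning to Parse Random Hierarchy Models: Optimal Sample Complexity and an Ambiguity Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for learning Random Hierarchy Models assume that all inputs share one known tree. In language, the tree varies from sentence to sentence and is never shown, so the constituents and the rules must be found together. How much data does this take when the hierarchy is deep?

We study this question for the varying-tree model of Parley et al. (2026). It is a random context-free grammar with $L$ levels and $V$ symbols per level, in which a constant fraction of all pairs and triples are rules. We prove that its sample complexity has two phases. At low rule density, a polynomial-time layerwise algorithm recovers the grammar exactly from $O(V^3\log V)$ unlabeled sentences, at every depth $L\le V^{1/30}$. This is optimal up to a constant factor. At high rule density, once $L\gg\log\log V$, every algorithm needs $V^{(1-o(1))L}$ sentences, even with labels. The upper bound rests on letting the trained layers abstain, which stops errors from accumulating with depth.

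## 1 Introduction

Deep models are thought to learn language by assembling words into phrases and phrases into larger phrases. The Random Hierarchy Model (RHM) of Cagnetta et al. (2024) makes this picture precise. Ren, Dandi, Krzakala and Lee (2026) proved that layerwise training learns an $L$-level RHM with $m$ rules per symbol from $m^{(1+o(1))L}$ samples. Their network is wired to match the generating tree, and they ask what happens when the topology is unknown.

The hardest form of this question gives each sentence its own hidden tree. Parley et al. (2026) model it by mixing binary and ternary rules. A sentence then contains many substrings that are grammatical by accident, and these combine into accidental constituents at higher levels. They persist even when the lower levels are known perfectly. We ask: *when the learner must also parse, what does depth cost?*

We show that depth is either free or exponentially expensive, depending on the density of the rules.

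**Theorem 1.1 (Informal version of Theorems 4.2 and 4.3).** *Consider the varying-tree RHM in which binary and ternary branchings are equally likely and a fraction $f$ of all pairs and triples are rules. Let $V\to\infty$.*

1. *If $f\le0.09$ and $L\le V^{1/30}$, then $\Theta(V^3\log V)$ sentences are necessary and sufficient to recover the grammar. The algorithm is efficient and uses no labels. The same holds for every $f<1$ when $L$ is fixed.*
2. *If $f>0.4$ and $L/\log\log V\to\infty$, then every algorithm needs at least $V^{(1-o(1))L}$ sentences.*

Each level has $\Theta(V^3)$ rules. In the first case, the whole grammar is therefore learned from about as many sentences as it takes to see every top-level rule once. The constant does not depend on $L$ when $f\le 0.09$, although sentences can be exponentially long in a power of $V$.

The algorithm follows a variant of the shallow-to-deep chaining principle of Ren, Dandi, Krzakala and Lee.

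**Informal Principle 1.2 (Chaining by abstention).** *Suppose that (i) the trained layers produce a list of interpretations that always contains the true one, (ii) the list is a singleton with a probability that is bounded below and nearly independent of the true symbols, and (iii) one level can be learned exactly from statistics known up to a small relative error. Then all levels can be learned from about as many samples as one level.*

By (i), discarding the sentences with several interpretations leaves only correct data. By (ii), the remaining data are plentiful and representative. By (iii), the next stage again starts from exact lower layers. Most of our work goes into (ii). A long sentence uses each low-level rule many times, so its accidental parses are far from independent.

Our results have two limitations. They leave open the densities between $0.09$ and $0.4$ at growing depth. Also, the algorithm thresholds empirical statistics, and we make no claim about plain gradient descent.

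**Organization.** Section 2 defines the model and the algorithm. Section 3 explains both phases in an idealized model. Section 4 states the theorems and outlines their proofs, and Section 5 concludes. Appendices A and B prove the upper bound, and Appendix C proves the lower bounds.

### 1.1 Related work

**Hierarchical learning on a fixed tree.** Level-by-level reconstruction of hierarchical generative models goes back to Mossel (2016) and Malach and Shalev-Shwartz (2018). Korchinski et al. (2026) learn the fixed-tree RHM from $\tilde O(Vm^3)$ samples, under balance and separation conditions, by using decoded neighboring symbols as context in place of the label. We borrow this idea. In their setting the constituent boundaries are given, so decoding is never ambiguous.

**Hidden parse trees.** The closest work is Parley et al. (2026). They introduce the model, identify spurious constituents as the central obstacle, and propose a layerwise chart-based algorithm driven by label correlations. They predict its sample complexity and test the prediction on deep networks. They also estimate, by an approximate calculation, an ambiguity transition at $f=3/8$. Our theorems establish both phases and are consistent with this estimate. For other grammar classes, Hsu et al. (2012) give moment methods under factorization restrictions, and Clark and Fijalkow (2020) give consistent estimators under anchor conditions. We know of no earlier bound for the varying-tree RHM that is uniform in the depth.

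**Techniques.** We detect synonyms by counting collisions, as in closeness testing (Batu et al., 2000). Appendix A is a Peierls-type counting argument. The exponential lower bound uses a second-moment form of soft covering (Wyner, 1975). Its mechanism resembles the transition that Sclocchi et al. (2025) found for fixed-tree RHMs with noisy leaves, except that here the grammar supplies its own noise.

## 2 Setup

**Notation.** We write $[n]=\{1,\dots,n\}$, and $a=b\pm\delta$ for $|a-b|\le\delta$. Asymptotics are as $V\to\infty$, with the parameters $p_k,f_k$ below held fixed. Constants may depend on these parameters. All $o(1)$ terms are uniform in heights, words and tree shapes. "With high probability" means with probability $1-o(1)$. We number levels from the leaves upward.

### 2.1 Varying-tree Random Hierarchy Models

**Definition 2.1 (Parley et al., 2026).** Fix $p_2,p_3>0$ with $p_2+p_3=1$, and $f_2,f_3\in(0,1)$. Put $m_k=f_kV^{k-1}$, assumed to be an integer. For every level $h\in[L]$ and arity $k\in\{2,3\}$, draw an independent uniform bijection
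$$\Gamma_{h,k}:[V]\times[V^{k-1}]\to[V]^k .$$
The $k$-ary **rules** of a symbol $A$ at level $h$ are $A\to\Gamma_{h,k}(A,i)$ for $i\le m_k$. Their right-hand sides are called **patches**. We write $R_{h,k}$ for the set of patches and $g_h(\mu)$ for the symbol that generates $\mu$.

To generate a sample, let $w^{(L)}$ be one uniform symbol, the **label**. To obtain $w^{(h-1)}$ from $w^{(h)}$, each symbol independently picks arity $k$ with probability $p_k$ and is rewritten by a uniform one of its $k$-ary rules. The **sentence** is $w^{(0)}$, of length between $2^L$ and $3^L$.

The nodes of the derivation are the **true nodes**. Each has a height, a symbol, and a **span**, which is the interval of sentence positions below it. The **shape** $T$ is the derivation with its symbols erased. It is independent of the grammar.

An algorithm **recovers the grammar** if it outputs the rules of levels $1,\dots,L-1$ and the patches of level $L$, up to renaming the hidden symbols. Given $p_2$, these determine the joint law of the sentence and its shape. The remaining map $g_L$ has no effect on unlabeled data.

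### 2.2 Learner model

An **item** of height $h$ is a pair (span, symbol) such that the symbol can derive the corresponding substring using levels $h,\dots,1$. Every true node is an item. All other items are **spurious**.

Layer $h$ of the learner computes the items of height $h$ from those of height $h-1$, by checking which consecutive pairs and triples spell a patch. This is the CYK recursion (Younger, 1967). It is an OR of ANDs whose weights, the rules, are shared across spans.

The **height-$h$ decoder** starts at the first position of the sentence. If exactly one item of height $h$ starts there, it outputs the symbol of that item and moves past its span. Otherwise it **abstains**. It **accepts** after five symbols or at the end of the sentence.

If the rules up to level $h$ are correct, an accepted output is exactly the first $\min\{5,|w^{(h)}|\}$ symbols of $w^{(h)}$. Indeed, a true node starts at each visited position, so it must be the unique item there.

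### 2.3 Training algorithm

Draw a $\mathrm{Poisson}(N)$ number of sentences, where $N=C_0V^3\log V$. All stages use the same sentences.

Stage $h=0,\dots,L-2$ learns level $h+1$. Run the height-$h$ decoder, and let $n(x)$ count the accepted outputs that begin with the word $x$. In a finite family of numbers, call a member **high** if it exceeds the midpoint of the minimum and the maximum.

1. Let $R_2$ consist of the pairs $\mu$ with high $n(\mu)$.
2. For each pair $\mu$, put $\mu x$ in $R_3$ if $n(\mu x)$ is high among $x\in[V]$.

Call $\nu\in R_2$ **safe after a pair** $\mu$ if $\mu\nu_1\notin R_3$. Call it **safe after a triple** $\mu$ if $\mu_3\nu_1\notin R_2$ and $\mu_3\nu\notin R_3$. In either case, a concatenation of patches that begins with $\mu\nu$ must have $\mu$ as its first patch.

3. For distinct $\mu,\mu'\in R_2$, count the $\nu$ that are safe after both and satisfy $n(\mu\nu),n(\mu'\nu)\ge1$. Give $\mu$ and $\mu'$ the same parent when this count is high. This defines $g$ on $R_2$.
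4. For symbols $A,B$, sum $n(\mu\nu)$ over binary patches with $g(\mu)=A$, $g(\nu)=B$ and $\nu$ safe after $\mu$. Let $R'$ consist of the pairs $AB$ with a high sum.
5. For $\mu\in R_3$, let $g(\mu)$ be the symbol $A$ that maximizes the sum of $n(\mu\nu)$ over the $\nu$ that are safe after $\mu$ and satisfy $A\,g(\nu)\in R'$.

The last stage runs the height-$(L-1)$ decoder and records every accepted output as a top-level patch. If labels are available, it records the label as the parent.

## 3 Warm-up: An infinite vocabulary

If symbols never coincided, each accidental $k$-tuple would be a patch independently with probability $f_k$. We first analyze this **ideal model**. Both lemmas below are used in the main proofs.

Fix the shape of a forest. A **formal node** of height $h$ is a tuple of two or three true or formal nodes of height $h-1$ with consecutive spans, other than the tuple of children of a true node. Each formal node of arity $k$ tosses an independent coin that lands heads with probability $f_k$. It is **valid** if it and all its formal descendants get heads. Its **weight** is the probability that it is valid.

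**Lemma 3.1 (Few accidental parses).** *Suppose that*
$$f_2y^2+f_3y^3<y-1\qquad\text{for some }y>1. \tag{1}$$
*There is a constant $\gamma_0>0$ such that, for every shape, every height $h$ and any five positions, with probability at least $\gamma_0$ no valid formal node of height $h$ starts at these positions. Without (1), the same holds for $h\le L$ with $\gamma_0$ depending on $L$.*

*Proof.* Give true nodes weight one. Let $Y_h$ be the largest total weight of the nodes of height $h$ that start at one position. Then
$$Y_0=1,\qquad Y_h\le1+f_2Y_{h-1}^2+f_3Y_{h-1}^3 .$$
So $Y_h\le y$ under (1), and $Y_h$ is bounded in terms of $h$ in any case.

By Harris's inequality (Harris, 1960), decreasing events determined by independent coins are positively correlated. Hence the probability in question is at least
$$\prod(1-\text{weight})\ge\exp\big(-5Y_h/(1-\max_kf_k)\big),$$
where the product is over the formal nodes concerned. ∎

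**Lemma 3.2 (Many accidental parses).** *Suppose that*
$$\Lambda:=2p_2f_2+3p_3f_3>1. \tag{2}$$
*Draw a random tree shape of height $h$. Consider the valid formal nodes of height $h$ that span the whole tree and, when fully expanded, have as many binary and as many ternary branchings as the true tree. Their number tends to infinity in probability as $h\to\infty$.*

*Proof.* Take a node of height two whose two children have arities $(2,3)$. Regroup its five leaves as $(3,2)$, and keep the rest of the tree. This gives a formal node of the required kind. Let $Z_h$ count the valid nodes obtained by one such regrouping.

Different regroupings use disjoint sets of coins. Thus $Z_2$ is Bernoulli with some mean $c>0$, and
$$Z_{h+1}\overset d=\mathrm{Bin}\big(Z_h^{(1)}+\dots+Z_h^{(k)},\,f_k\big),$$
where $k$ has law $(p_2,p_3)$ and the copies are independent. It follows that $\mathbb EZ_h=c\Lambda^{h-2}$ and
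$$\mathbb E[Z_{h+1}(Z_{h+1}-1)]\le\Lambda\,\mathbb E[Z_h(Z_h-1)]+6(\mathbb EZ_h)^2 .$$
So $\mathbb EZ_h^2=O(\Lambda^{2h})$, and the Paley–Zygmund inequality gives $\mathbb P[Z_h\ge\mathbb EZ_h/2]\ge c'>0$.

A tree of height $h+j$ has at least $2^j$ independent subtrees of height $h$. With probability at least $1-(1-c')^{2^j}$, one of them has $Z_h\ge\mathbb EZ_h/2$. Each of its regroupings survives the next $j$ levels independently with probability at least $(\min_kf_k)^j$. Let $h\to\infty$ and then $j\to\infty$. ∎

**What fails at finite $V$.** With probability of order $1/V$, a spurious item carries the same symbol as a nearby true node. It can then reuse the rules of the true derivation at no further cost, possibly for many levels. Such coincidences are everywhere when the sentence is much longer than $V$.

## 4 Main results and proof sketch

**Assumption 4.1.** At least one of the following holds.

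- **(a) Low density.** Condition (1) holds and $L\le V^{1/30}$.
- **(b) Fixed depth.** $L$ is fixed. In this case, constants may depend on $L$.

When $f_2=f_3=f$, condition (1) reads $f<((\sqrt5-1)/2)^5\approx0.0902$. If also $p_2=p_3$, condition (2) reads $f>0.4$.

**Theorem 4.2 (Upper bound).** *Under Assumption 4.1, there is a constant $C_0$ such that the algorithm of Section 2.3 recovers the grammar with high probability over the grammar and the sample. It uses $O(V^3\log V)$ unlabeled sentences and time polynomial in $V$ and the sentence length. With labels, it also recovers $g_L$.*

**Theorem 4.3 (Lower bounds).** *In each of the following cases, any algorithm given $N$ labeled sentences recovers the grammar with probability $o(1)$.*

- *(a) $N\le f_3V^3\log V$.*
- *(b) Condition (2) holds and $N\le(V/C)^{L-C\log\log V}$, for a suitable constant $C$.*

### 4.1 Abstention is nearly unbiased

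The main technical result says that the hidden symbols have almost no influence on whether the decoder accepts.

**Proposition 4.4.** *Under Assumption 4.1, there are nonrandom numbers $\gamma_h(\ell)\in[\gamma_0,1]$ for which the following holds with high probability over the grammar. Let $0\le h\le L$, and let $E$ be an event of the form "$w^{(h)}$ begins with $x$" or "$w^{(h)}=x$", with $|x|\le5$. Then the height-$h$ decoder, run with the true rules, satisfies*
$$\mathbb P[E,\ \mathrm{accept}]=\mathbb E\big[\gamma_h(|w^{(h)}|)\,\mathbf 1_E\big]\pm o(1)\,\mathbb P[E].$$

Spurious items that originate a few levels below $h$ behave as in the ideal model. For every other spurious item we construct a certificate, in which each run of reused true rules is contracted to one step. We show that a certificate can avoid paying for its rules only if it contains proportionally many coincidences of symbols. Applying this bound to $O(\log V)$ independent derivations at once gives enough concentration for a union bound over $x$.

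### 4.2 Training a single layer

**Lemma 4.5.** *Under Assumption 4.1, and for large $C_0$, the following holds with high probability for all $h\le L-2$ simultaneously. When stage $h$ is run with the true rules of levels $1,\dots,h$, it returns the rules of level $h+1$, up to renaming the parents.*

Steps 1 and 2 work because patches are more frequent than other words at the start of a sentence. Step 3 determines the sample size. Each binary patch is seen $\Theta(V\log V)$ times, far too few to estimate its context distribution on $\Theta(V^2)$ values. Two patches nevertheless share $\Theta(\log^2V)$ observed contexts, and synonyms share more by a constant factor. Once the binary patches are grouped, $O(\log V)$ occurrences suffice to classify each ternary patch.

### 4.3 Shallow-to-deep chaining

*Proof of Theorem 4.2.* The algorithm is equivariant under renaming of hidden symbols. On the event of Lemma 4.5, induction on $h$ therefore shows that levels $1,\dots,L-1$ are recovered exactly. Reusing the sample is harmless, because the lemma concerns runs with the true rules.

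Every output accepted in the last stage is a true top-level patch. By Proposition 4.4, each such patch is generated and accepted with probability $\Omega(V^{-3})$. So all of them are recorded with high probability when $C_0$ is large. The CYK recursion and the five steps run in polynomial time. ∎

### 4.4 The ambiguous phase

Let $\chi_h$ be the $\chi^2$-information between a uniform symbol of height $h$ and the string it generates. We prove that
$$\mathbb E[\chi_{h+1}\mid\text{levels}\le h]\le C_1\,\chi_h(1+\chi_h)/V. \tag{3}$$
Under (2), Lemma 3.2 makes $\chi_h/V$ small. Then (3) brings $\chi_h$ below one within $O(\log\log V)$ levels, after which every level costs a factor of order $V$.

**Remark.** The two phases also differ for a reader who knows the grammar. Under Assumption 4.1(a), Proposition 4.4 with $h=L$ shows that a constant fraction of sentences determine their label. Under (2), with $L\gg\log\log V$, the label is asymptotically independent of the sentence.

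## 5 Conclusion

At low rule density, hidden parse trees and great depth together cost only a constant factor in sample complexity. At high density, ambiguity erases the upper levels, and exponential dependence on the depth is unavoidable.

It remains to locate the transition and to decide whether there is an intermediate phase. Another question is whether end-to-end gradient descent can attain the rate $V^3\log V$. Finally, Informal Principle 1.2 may also apply to recursive grammars.

## A Proof of Proposition 4.4: Unbiased abstention

A **query** evaluates some $\Gamma_{h,k}$, or its inverse, at one point. It is **new** if that entry of the bijection has not been revealed. Given the past, the answer to a new query is uniform over the unused values.

Fix $h$ and a word $w$ with $|w|\le3^{L-h}$. Let $a(w)$ be the probability that the height-$h$ decoder accepts, given $w^{(h)}=w$. This is a function of the rules of levels $1,\dots,h$. Put $r=\lceil10\log V\rceil$, and let $\|\cdot\|_r$ be the $L^r$ norm over these rules. We will show that, uniformly in $h$ and $w$,
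$$\|a(w)-\gamma_h(|w|)\|_r=o(1). \tag{4}$$

This implies the proposition. Condition on the levels above $h$, which determine the law of $w^{(h)}$ and are independent of the lower levels. If $\mathbb P[E]>0$, Minkowski's inequality shows that the average of $a(w)-\gamma_h(|w|)$ given $E$ has norm $o(1)$. By Markov's inequality, it exceeds $e$ times its norm in absolute value with probability at most $V^{-10}$. There are only $O(LV^5)$ pairs $(h,E)$.

### A.1 The top levels

**Lemma A.1 (Self-averaging).** *Consider a randomized experiment that makes at most $\log V$ queries, and let $q$ be its success probability given the grammar. Suppose that, conditionally on any $\sqrt V\log V$ or fewer revealed entries, it succeeds with probability $\gamma\pm V^{-1/4}$, where $\gamma\in[0,1]$. Then $q=\gamma\pm V^{-1/10}$, except with probability $\exp(-V^{1/3})$.*

*Proof.* Run the experiment $t=\lfloor\sqrt V\rfloor$ times on one grammar. Conditioning successively on the earlier runs gives $\mathbb Eq^t\le(\gamma+V^{-1/4})^t$. By Markov's inequality,
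$$\mathbb P[q>\gamma+V^{-1/10}]\le(1-V^{-1/10}/2)^t .$$
Apply the same argument to $1-q$. ∎

For an integer $b$, let $a_b(w)$ be the acceptance probability when items are computed starting from the true word at height $\max\{h-b,0\}$. Every item found in this way is an item of the full sentence, so $a_b(w)\ge a(w)$. Equality holds if $b\ge h$.

The corresponding experiment involves only the first $5+3^b$ symbols of $w$. It expands them for at most $b$ levels by forward queries, and then tests the formal nodes from the bottom up by inverse queries. Choose $b=b(V)\to\infty$ so slowly that it makes at most $\log V$ queries.

Condition on up to $\sqrt V\log V$ revealed entries. Say that a **clash** occurs if a forward query is not new, or if a returned symbol has appeared before. Earlier appearances include the revealed entries, the root symbols in use, and earlier positions of the same answer. The rule indices are uniform, so a clash has probability $O(\log^2V/\sqrt V)$.

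Until a clash occurs, distinct non-root nodes carry distinct, previously unseen symbols. So every inverse query is new, and it finds a patch with conditional probability $f_k\pm O(1/V)$. Every valid formal node is then a spurious item. Thus the experiment can be coupled with the ideal model, with failure probability $O(\log^2V/\sqrt V)$.

Define $\gamma_h(|w|)$ to be the acceptance probability of this ideal experiment. It depends on $w$ only through $|w|$, and it is at least $\gamma_0$ by Lemma 3.1. Lemma A.1 gives
$$\|a_b(w)-\gamma_h(|w|)\|_r=o(1). \tag{5}$$
Under Assumption 4.1(b), we have $b\ge L$ for large $V$, so (4) follows. For the rest of this appendix we work under Assumption 4.1(a).

### A.2 Certificates for spurious items

Fix a word of root symbols and a forest shape $T$ of height $h$ below it. A **diagram** is an ordered tree whose root is not a leaf. Each of its nodes has a span and a height at most $h$, and is of one of three kinds.

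- A **leaf** is a true node of $T$.
- A **rule node** has two or three children, one level lower, whose spans partition its span in order.
- A **jump** $(u,v)$ is specified by a true node $u$ and a strict descendant $v$ on the rightmost path of $u$. It has one child $J$, with the height and the left endpoint of $v$. This child is neither a leaf nor a jump of the form $(v,\cdot)$. The jump has the height of $u$, and runs from the left end of $u$ to the right end of $J$. Mirror images, with left and right exchanged, are also jumps.

Two diagram nodes have disjoint spans unless one is an ancestor of the other.

A derivation **realizes** the diagram if symbols can be assigned to the diagram nodes so that the following hold.

- **(R1)** Leaves carry their true symbols. The children of a rule node spell a patch that its symbol generates.
- **(R2)** A jump $(u,v)$ carries the symbol of $u$, and its child carries the symbol of $v$.
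- **(R3)** Suppose that the children of a rule node spell the same word as the children $u_1,\dots,u_k$ of a true node of the same height. Then, for at least two indices $i$, its $i$th child is not the leaf $u_i$.

**Lemma A.2.** *Every spurious item is the root of a realized diagram.*

*Proof.* We use induction on the height of the item $I$. There are no spurious items of height zero.

Suppose first that $I$ arises from a true node $u$ by splicing. This means that a strict descendant $v$ on an outermost path of $u$ is replaced by a spurious item $J$ with the symbol of $v$, with heights and endpoints as for a jump. Choose $J$ of least height, and attach its diagram below the jump $(u,v)$.

The root of that diagram is not a jump $(v,\cdot)$. A jump on the same side would give a lower choice of $J$. A jump on the other side would give $J$ both endpoints of $v$, so $J$ would not be spurious.

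Otherwise, choose any rule application that produces $I$. Make its true children leaves, and expand its spurious children by induction. It remains to check (R3), so suppose that the children spell the patch of a true node $u$.

If all of them are the corresponding children of $u$, then $I=u$, a contradiction. Suppose that only the $i$th differs. It cannot be the middle child, since it would then have the span and symbol of $u_i$. So it is an outer child that shares its inner endpoint with $u_i$. No other true node of that height does so, hence this child is spurious. Then $I$ arises by splicing, again a contradiction. ∎

Put $\eta=1/(L\log V)$. Suppose that a diagram $\tau$ has $n_2$ binary rule nodes, $n_3$ ternary rule nodes and $n_J$ jumps. Its **size** and **weight** are
$$|\tau|=n_2+n_3+n_J,\qquad \mathrm{wt}(\tau)=f_2^{n_2}f_3^{n_3}\eta^{n_J}.$$

**Lemma A.3.** *There is a constant $\theta>1$ such that, for large $V$, the diagrams with a given height and starting position satisfy*
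$$\sum_\tau\theta^{|\tau|}(\log V)^{n_J(\tau)/2}\,\mathrm{wt}(\tau)\le y .$$

*Proof.* Record the kind and arity of each node, and for each jump its side and the height of its child. Reading from left to right, these data determine the diagram:

- A leaf is the true node of its height that starts at the current position.
- For a rightmost jump, the current position determines $u$, and hence $v$ and the start of the child.
- For a leftmost jump, the child starts at the current position. Its right end determines $v$, and hence $u$.

It therefore suffices to sum over these data. By (1), we can choose $\theta>1$ with $\theta(f_2y^2+f_3y^3)<y-1$. For large $V$,
$$1+\theta(f_2y^2+f_3y^3)+2L\,\theta\eta\sqrt{\log V}\,y\le y .$$
Induction on the height now bounds the sum by $y$, even if a single leaf of weight one is included. ∎

### A.3 The probability of a diagram

**Lemma A.4.** *Fix any root word and shape, and a family of diagrams with disjoint spans and total size $n\le L\log^3V$. For large $V$, the probability over the rules and the derivation that all are realized is at most twice the product of their weights.*

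*Proof.* **Step 1: revealing the randomness.** Mark the leaves of the diagrams, and the node $v$ of each jump $(u,v)$. There are at most $3n$ marked nodes. Call their strict ancestors in $T$ **expanded**.

No leaf is expanded. Indeed, an expanded leaf would overlap either another leaf or the child of a jump, in both cases of smaller height. This contradicts the disjointness of spans.

First, from the top down, draw the rule index of every expanded node and make the forward query. Next, visit the non-leaf diagram nodes in left-to-right post-order. Give a jump $(u,v)$ the symbol of $u$. At a rule node, make the inverse query on the word spelled by its children, and assign the returned symbol. Call the rule node **fresh** if this query is new, and **stale** otherwise. If the diagrams are realized, this process finds the realizing symbols.

The **sources** are the children of expanded nodes together with the fresh nodes. There are at most $10n$ at each height. A query is an **accident** if it creates a source whose symbol already occurs on an earlier source of the same height. A source is **tainted** if it shares its symbol with another source of the same height.

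Let $\alpha$ be the number of accidents. Each creates at most three sources that repeat an earlier symbol. So at most $6\alpha$ sources are tainted.

A forward query fails to be new with probability at most $3n/m_k$. A new answer is uniform over all but at most $4n$ values. Hence, given the past, each query is an accident with probability $O(n/V)$. Likewise, a fresh node finds a patch with probability at most $f_k(1+O(n/V))$.

**Step 2: realized diagrams have at most $6\alpha$ stale nodes and $24\alpha$ jumps.** Assign **origins** as follows.

- A source is its own origin.
- The origin of a jump $(u,v)$ is $u$, which is expanded.
- The origin of a stale node is the node that first revealed its entry. This is an expanded node or an earlier fresh node.

Every node has the symbol and height of its origin. Every origin of height below $h$ is a source.

Let $x$ be stale, with origin $x'$. Their children $x_i$ and $x_i'$ carry equal symbols. For at least two indices $i$, they are different nodes. This follows from (R3) if $x'$ is a true node, and from the disjointness of spans if $x'$ is fresh.

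Fix such an index, and suppose that $x_i$ is a source. We claim that the origin of $x_i'$ is not $x_i$, so that $x_i$ is tainted. This is immediate if $x_i'$ is a source. Otherwise $x'$ is fresh, and the origin of $x_i'$ is an expanded node or a fresh node visited before $x'$. On the other hand, $x_i$ is a leaf, which is never expanded, or a fresh node visited after $x'$. The last point holds because $x'$ precedes $x$ and has the same height, so it precedes the whole subtree of $x$. This proves the claim.

Thus every stale node has at least two children that are stale, jumps or tainted. The child of a jump $(u,v)$ is also of one of these types: if it is fresh, it shares its symbol with the source $v$.

Form the forest whose edges go from stale nodes and jumps to such children. Its terminal nodes are tainted, and it branches at every stale node. So there are at most $6\alpha$ stale nodes.

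At most $12\alpha$ jumps have a fresh or stale child. If the child of $(u,v)$ is a jump $(u',v')$, then $u'\ne v$ and these two sources have the same symbol, so $v$ is tainted. Diagram nodes of equal height have disjoint spans, so each $v$ serves at most one jump on each side. This accounts for at most $12\alpha$ further jumps.

**Step 3: paying for accidents.** Put $\lambda=(\min_kf_k)^{-6}\eta^{-24}$ and
$$X=\lambda^\alpha\prod_{x\text{ fresh}}\frac{\mathbf 1\{x\text{ finds a patch}\}}{f_{\mathrm{arity}(x)}} .$$
By Step 1, each query contributes a factor with conditional mean at most $1+O(\lambda n/V)$. There are $O(nL)$ queries, so
$$\mathbb EX\le\exp\big(O(\lambda n^2L/V)\big)\le\exp\big(O(L^{27}\log^{30}V/V)\big)\le2 .$$
By Step 2, if all the diagrams are realized, then $X$ is at least the reciprocal of the product of their weights. Markov's inequality completes the proof. ∎

### A.4 Completing the proof of (4)

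Fix $w$ and $T$. Let $q_\tau$ be the probability, given the rules, that $\tau$ is realized. Choose an integer $n_0=O(L+\log V)$ with $L3^L\theta^{-n_0/3}\le1/V$.

The moment $\mathbb Eq_\tau^r$ is the probability that $r$ independent derivations from the same grammar all realize $\tau$. Place these derivations side by side. If $|\tau|\le n_0$, the total size is at most $rn_0\le L\log^3V$, so Lemma A.4 gives
$$\|q_\tau\|_r\le2\,\mathrm{wt}(\tau).$$

Suppose that the truncated decoder of Section A.1 accepts and the full decoder abstains. By Lemma A.2, a realized diagram of height $h$ starts at one of the first five roots. It has a jump or has size greater than $b$. Otherwise all its leaves would have height at least $h-b$, and the truncated decoder would have found the same spurious item.

If its size exceeds $n_0$, repeatedly pass to the largest child. This produces a realized diagram of size in $[n_0/3,n_0]$, with one of at most $L3^L$ combinations of height and starting position.

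Take a union bound over these diagrams, average over $T$, and apply Minkowski's inequality and Lemma A.3. We obtain
$$\|a_b(w)-a(w)\|_r\le10y\big(\theta^{-b}+(\log V)^{-1/2}\big)+2yL3^L\theta^{-n_0/3}=o(1).$$
Together with (5), this proves (4) and hence Proposition 4.4. ∎

## B Proof of Lemma 4.5: Training a single layer

### B.1 Regularity of the rules

**Lemma B.1.** *With high probability, (a) and (b) hold at every level, with errors $o(1)$. We omit the level from the notation.*

*(a) For symbols $A\ne A'$, the fraction of $B$ with $AB\in R_2$ is $f_2$, and the fraction with $AB,A'B\in R_2$ is $f_2^2$. For each pair $\mu$, the fraction of $x$ with $\mu x\in R_3$ is $f_3$.*

*(b) Among the binary patches of any symbol, the fraction that are safe after a given pair is $1-f_3$. After two given distinct pairs it is $(1-f_3)^2$, and after a given triple it is $(1-f_2)(1-f_3)$.*

*(c) Fix a level, and a distribution $\varrho\le3/(f_2V)$ on its symbols that depends only on higher levels. Draw a symbol from $\varrho$, and then one of its $k$-ary patches uniformly. Except with probability $V^2\exp(-V^{1/3})$ over the rules, the first $k-1$ symbols of the patch take each value with probability $(1+o(1))V^{1-k}$.*

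*Proof.* Each quantity is determined by the success probability of an experiment with at most three queries.

- For (a), draw $B$ or $x$ uniformly and test membership.
- For (b), draw a uniform binary rule of the symbol and test safety.
- For (c), fix $\nu\in[V]^{k-1}$ and draw $x$ uniformly. If $\nu x\in R_k$, succeed with probability $f_2V\varrho(g(\nu x))/3$. The success probability is $f_2m_k/3$ times the probability to be estimated.

Given up to $\sqrt V\log V$ revealed entries, all queries are new except with probability $O(\log V/\sqrt V)$. Their answers can then be coupled with independent uniform answers, within the same error. Independent answers give the stated values in (a) and (b), and give $f_2f_k/3$ in (c). Apply Lemma A.1 and a union bound. ∎

### B.2 The signal

Condition on the shape $T$. The label is uniform. Applying Lemma B.1(c) from the top down shows that the first symbol at every height takes each value with probability $(1+o(1))/V$. Errors do not accumulate, since (c) only requires the bound $3/(f_2V)$.

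Fix $h\le L-2$. Write $R_k,g$ for level $h+1$, and put $R'=R_{h+2,2}$. Let $k_1,k_2$ be the arities of the first two patches of $w^{(h)}$, and let $k'$ be the arity of the first patch of $w^{(h+1)}$. Then
$$V^2\,\mathbb P[w^{(h+1)}\text{ begins with }AB\mid T]=o(1)+\begin{cases}\mathbf 1\{AB\in R'\}/f_2,&k'=2,\\1,&k'=3.\end{cases}$$
In particular, (c) also applies to the law of the second symbol given the first. These laws depend on $T$ only through the arities on its leftmost path. So we use (c) only $O(LV2^L)$ times, and all uses succeed with high probability.

Let $P_T(x)$ be the probability, given $T$, that $w^{(h)}$ begins with $x$. For a pair $\mu$ and a symbol $x$, we obtain
$$V^2P_T(\mu)=\mathbf 1\{k_1=2,\ \mu\in R_2\}/f_2+\mathbf 1\{k_1=3\}+o(1),$$
$$V^3P_T(\mu x)=\mathbf 1\{k_1=2,\ \mu\in R_2\}/f_2+\mathbf 1\{k_1=3,\ \mu x\in R_3\}/f_3+o(1).$$

Now let $\mu\in R_k$, and let $\nu$ be safe after $\mu$. The word $w^{(h)}$ begins with $\mu\nu$ exactly when its first patch is $\mu$ and its second patch begins with $\nu$. Hence
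$$V^{k+2}P_T(\mu\nu)=o(1)+\frac{\mathbf 1\{k_1=k\}}{f_k}\cdot\begin{cases}1,&k_2=3,\\ f_2^{-1},&k_2=2,\ k'=3,\\ f_2^{-2}\,\mathbf 1\{g(\mu)g(\nu)\in R'\},&k_2=k'=2.\end{cases}$$

Let $\pi(x)$ be the probability of an accepted output that begins with $x$. The length $|w^{(h)}|$ is a function of $T$. By Proposition 4.4, we may therefore average the formulas above over $T$ with weights in $[\gamma_0,1]$. This gives
$$\begin{aligned}V^2\pi(\mu)&=s_0\mathbf 1\{\mu\in R_2\}+t_0+o(1),\\ V^3\pi(\mu x)&=s_0\mathbf 1\{\mu\in R_2\}+s_1\mathbf 1\{\mu x\in R_3\}+o(1),\\ V^{k+2}\pi(\mu\nu)&=s_k\mathbf 1\{g(\mu)g(\nu)\in R'\}+t_k+o(1),\qquad k=2,3.\end{aligned} \tag{6}$$
The coefficients are bounded and do not depend on the words. Each $s_i$ is bounded below by a positive constant, because every value of $(k_1,k_2,k')$ has constant probability.

### B.3 Concentration

For words $x$ of one length, the counts $n(x)$ are independent Poisson variables with means $N\pi(x)$. We compute the mean of each statistic, with the true $R_2,R_3,g,R'$ in place of the outputs of earlier steps.

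The means in Steps 1 and 2 are given by (6).

In Step 3, $N\pi(\mu\nu)=o(1)$, so $\mathbb P[n(\mu\nu)\ge1]=(1+o(1))N\pi(\mu\nu)$. Group the patches $\nu$ by parent and apply Lemma B.1(a) and (b). The mean count is
$$\frac{N^2}{V^6}\,f_2(1-f_3)^2\big(s_2^2\,\omega+2s_2t_2f_2+t_2^2+o(1)\big),$$
where $\omega=f_2$ if $g(\mu)=g(\mu')$ and $\omega=f_2^2$ otherwise.

In Step 4, the mean is
$$\frac N{V^2}\,f_2^2(1-f_3)\big(s_2\mathbf 1\{AB\in R'\}+t_2+o(1)\big).$$

In Step 5, the mean is
$$\frac N{V^3}\,f_2(1-f_2)(1-f_3)\big(s_3\,\omega+t_3f_2+o(1)\big),$$
where $\omega=f_2$ if $A=g(\mu)$ and $\omega=f_2^2$ otherwise.

Thus each family being compared has a scale $S\ge C_0\log V$ such that its means take two values, up to $o(S)$. These values are $O(S)$ and differ by $\Omega(S)$, with constants independent of $C_0$. Both values occur, and the larger one marks the desired members.

Every statistic is Poisson or a sum of independent Bernoulli variables. By the Chernoff bound, it deviates from its mean by a tenth of the gap with probability at most $2e^{-\Omega(S)}\le V^{-6}$, when $C_0$ is large. There are $O(LV^4)$ statistics in total. So with high probability every step of every stage is correct. ∎

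## C Proof of Theorem 4.3: Lower bounds

In both parts we give the learner the rules of levels $1,\dots,L-1$. These fix the names of the hidden symbols, so recovery requires finding $R_{L,3}$.

### C.1 The coupon collector bound

Reveal also the word $w^{(L-1)}$ of every sample. There are $M=f_3V^3$ equally likely ternary top-level rules, and $N\le(\frac13+o(1))M\log M$. By the coupon collector theorem, some rule is unseen with high probability.

The posterior is uniform over the top levels that contain the observed rules. So the unseen ternary patches form a uniform nonempty subset, of known size, of the unobserved triples. At least $(1-f_3)V^3$ of these triples are not patches. Any guess is therefore right with probability $O(V^{-3})$. This proves (a). ∎

### C.2 Decay of information

Let $\rho_A$ be the law of the string generated by the symbol $A$ of height $h$, and let $\bar\rho$ be the average of these laws. Write $\|\phi\|_\sigma^2=\sum_x\phi(x)^2/\sigma(x)$, and define
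$$\chi_h=\frac1V\sum_A\|\rho_A-\bar\rho\|_{\bar\rho}^2 .$$
By Bayes' rule, $(1+\chi_h)/V$ is the expected posterior probability of the true symbol under a uniform prior. In particular, $\chi_h\le V$.

*Proof of (3).* Condition on levels $1,\dots,h$. By data processing, $\chi_{h+1}$ can only increase if we reveal the arity $k$ of the top rule and the boundaries between its $k$ substrings. The resulting information is the $p_k$-weighted average of the information at each arity.

Fix $k$, and put $\sigma=\bar\rho^{\otimes k}$. For uniform $\mu\in[V]^k$, the measure $\rho_{\mu_1}\otimes\dots\otimes\rho_{\mu_k}$ has mean $\sigma$. Its variance in the norm $\|\cdot\|_\sigma$ is $D_k=(1+\chi_h)^k-1$.

Let $\rho_A'$ be the average of these measures over the $k$-ary patches of $A$, and let $\bar\rho'$ be the average over all $k$-ary patches. Sampling without replacement does not increase the variance of an average. Hence
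$$\mathbb E\|\rho_A'-\sigma\|_\sigma^2\le\frac{D_k}{m_k},\qquad\mathbb E\|\bar\rho'-\sigma\|_\sigma^2\le\frac{D_k}{Vm_k}. \tag{7}$$

Let $v(x)$ be the variance of $\rho_A'(x)$ over a uniform $A$. The information at arity $k$ is $\sum_xv(x)/\bar\rho'(x)$. Where $\bar\rho'\ge\sigma/2$, we have
$$\frac v{\bar\rho'}\le\frac2V\sum_A\frac{(\rho_A'-\sigma)^2}\sigma .$$
Elsewhere, we use $0\le\rho_A'\le V\bar\rho'$ to get
$$\frac v{\bar\rho'}\le V\bar\rho'\le\frac{V\sigma}2\le2V\,\frac{(\bar\rho'-\sigma)^2}\sigma .$$
Summing over $x$ and applying (7) gives $\mathbb E\chi_{h+1}\le4\sum_kp_kD_k/m_k$. Since $\chi_h\le V$, this is at most $C_1\chi_h(1+\chi_h)/V$. ∎

### C.3 The exponential bound

Assume (2). We may also assume $L>C\log\log V$, since otherwise part (a) applies. Put $z_h=\chi_h/V$.

**The first levels.** Fix $h$, and derive a string from one uniform symbol of height $h$. By the coupling in Section A.1, with high probability its parses follow the ideal model and distinct parses have distinct root symbols. Each parse counted in Lemma 3.2 has the same probability as the true one. So
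$$\mathbb Ez_h\le\mathbb E[(1+Z_h)^{-1}]+o(1).$$
Let $h_0\le\log\log V$ tend to infinity slowly enough. Since $Z_h\to\infty$ in probability, there is $\varepsilon=o(1)$ such that $z_{h_0}\le\varepsilon$ with high probability.

**Doubly exponential decay.** While $\chi_h\ge1$, inequality (3) bounds the conditional mean of $z_{h+1}$ by $2C_1z_h^2$. So $z_{h+1}\le z_h^{3/2}$, except with probability $2C_1\sqrt{z_h}$. Starting from $h_0$, these failure probabilities sum to $O(\sqrt\varepsilon)$. Hence, with high probability, the first height $h_1\ge h_0$ with $\chi_{h_1}<1$ is $O(\log\log V)$.

**Geometric decay.** Consider the process $(V/2C_1)^j\chi_{h_1+j}$, stopped when $\chi$ first returns to a value of at least one. By (3), it is a nonnegative supermartingale that starts below one. By the maximal inequality, it stays below $V/2C_1$ except with probability $2C_1/V$. In that case it is never stopped, and
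$$\chi_{L-1}\le(2C_1/V)^{L-2-h_1}. \tag{8}$$

**Indistinguishability.** Fix lower levels that satisfy (8), and let $\rho_A,\bar\rho$ refer to height $L-1$. Every symbol satisfies
$$\mathrm{KL}(\rho_A\,\|\,\bar\rho)\le\|\rho_A-\bar\rho\|_{\bar\rho}^2\le V\chi_{L-1}.$$

Define a reference sample by drawing a uniform label, an arity $k$ with probability $p_k$, and $k$ independent strings from $\bar\rho$, which are then concatenated. Its law does not involve the top-level rules.

By the chain rule and data processing, $N$ true samples have divergence at most $3NV\chi_{L-1}$ from $N$ reference samples, whatever the top-level rules are. By (8), this is $o(1)$ when $N\le(V/C)^{L-C\log\log V}$ and $C$ is large.

By Pinsker's inequality, the success probability of any algorithm is then within $o(1)$ of its success probability on reference samples. On those samples its output is independent of $R_{L,3}$, so it succeeds with probability at most $\binom{V^3}{f_3V^3}^{-1}$. This proves (b). ∎
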